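# Pulsating wave speeds via neural networks: a sharp fourth-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Hwang and Son approximate a traveling wave by a neural network with a trainable speed, and they suggest that the method extends to periodic media. We determine how well the loss controls the speed in that extension. We consider scalar bistable equations with smooth periodic coefficients and no advection, in any dimension, and assume that a moving or stationary front exists in a given rational direction. When the loss integrals are exact and the speed parameter stays in a bounded range, the speed error is at most $C\,Loss^{1/4}$, uniformly in the network and the truncation length. The exponent $1/4$ is optimal. At a nondegenerate depinning threshold we find the asymptotically exact constant, and we construct such a threshold for a periodic Allen–Cahn model. When a strictly stable stationary front exists, we also show that every network with small loss has slope at least $c/Loss$.

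## 1. Introduction

### 1.1. Motivation

The method of [3] feeds the variable $z=x-s^{nn}t$ into a neural network and trains the speed $s^{nn}$ together with the weights. For the Keller–Segel model, that paper shows that the loss can be made small, that a small loss forces an accurate speed, and that the profile error has a uniform bound [3, Theorems 3.6, 3.8 and 3.11]. Referring to Xin's work on periodic media, its authors expect a modified ansatz layer to handle profiles that depend on additional variables [3, Remark 3.12].

In this paper, we find how much of this theory survives the modification for bistable equations. The new feature is that a periodic medium can pin a front. The model $\dot\theta=\sin^2\pi\theta+r$ for the front position shows the difficulty. Its mean speed is zero for $r=0$ and is $\sqrt{r(1+r)}$ for a constant $r>0$. A squared residual of size $L$ therefore produces a speed of size $L^{1/4}$. We prove that this happens for the PDE, and that nothing worse can happen.

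Let $I(\sigma)$ be the infimum of the loss over all truncation lengths and all networks with $s^{nn}=\sigma$. Under the assumptions of Section 2, and for $\sigma$ in a bounded range, we obtain the following.

| The equation has | Least loss at speed $\sigma$ | Theorem |
|---|---|---|
| a moving front with speed $s$ | $I(\sigma)\asymp(\sigma-s)^2$ | 4.1 |
| a strictly stable stationary front | $I(\sigma)\asymp\lvert\sigma\rvert$ | 3.4, 3.5 |
| any stationary front | $c\sigma^4\le I(\sigma)\le C\lvert\sigma\rvert$ | 3.4, 3.8 |
| a threshold front | $I(\sigma)\sim\dfrac{\Gamma(1/4)^8}{48\pi^2b^2}\,\sigma^4$ as $\sigma\downarrow0$ | 3.9 |

Threshold fronts and their saddle-node coefficient $b$ are defined in Definition 3.2. The last two rows are our main results. The lower bound in the third row needs no nondegeneracy assumption.

### 1.2. Related Works

Bistable pulsating fronts were constructed by Xin [15], who also gave examples of pinning [16]. Monotonicity, uniqueness and stability of moving fronts are treated in [1, 5]. Dirr and Yip [6] and Scheel and Tikhomirov [11] studied how the speed grows when a driving parameter crosses the depinning threshold. In nondegenerate periodic media it grows like a square root. These results concern a prescribed perturbation of the equation. The residual of a network is an arbitrary function of space and time, and it is small only in mean square.

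Error estimates for residual-based networks usually rest on a stability estimate for the underlying problem (see [10]). The speed theorem of [3] instead integrates a conservation law. We know of no earlier estimate of a pulsating wave speed in terms of the loss that covers pinned fronts.

The integrated squared residual is a Freidlin–Wentzell action. The cost of moving an interface in a homogeneous nonlocal model is studied in [2]. For one particle with a periodic drift $g$, the optimal paths satisfy $\dot\theta^2=g(\theta)^2+E$ (see [12, 14]), and we borrow this description. We also use the shifted comparison fronts of Fife and McLeod [7], minimization between ordered solutions [13], and the construction of monotone connecting orbits due to Matano [9] and Dance and Hess [4]. Our main new step reduces the PDE to the particle problem without losing the constant. It uses only a one-sided distance, so the network need not be close to any front.

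### 1.3. Outline of the paper

Section 2 defines the network and the loss and derives the energy estimates. Section 3 treats stationary fronts and contains the main results. Section 4 treats moving fronts. Section 5 constructs the Allen–Cahn examples, and Section 6 lists the remaining questions.

## 2. Methodology

Let $d\ge1$, $\mathbb T=\mathbb R/\mathbb Z$ and $\Omega=\mathbb R\times\mathbb T^{d-1}$. Consider
$$u_t=F(u):=\nabla\cdot(A(x)\nabla u)+f(x,u),\qquad x\in\Omega. \tag{2.1}$$
Here $A$ and $f$ are smooth and $\mathbb Z^d$-periodic in $x$, and $A$ is symmetric and positive definite. We assume that, for some $\gamma>0$ and $\delta_0\in(0,\frac12)$,
$$f(x,0)=f(x,1)=0,\qquad f_u\le-\gamma\quad\text{for }u\in[-1,\delta_0]\cup[1-\delta_0,2]. \tag{2.2}$$
Fronts travel in the direction $e_1$. A unimodular change of variables reduces every rational direction to this one, and changes speeds and losses only by bounded factors.

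**Definition 2.1.** A *moving front* is a smooth solution $U_*(x_1-st,x)$ with $s\ne0$, where $U_*:\mathbb R\times\mathbb T^d\to(0,1)$ satisfies $\partial_zU_*<0$, $U_*(-\infty,\cdot)=1$ and $U_*(+\infty,\cdot)=0$. A *stationary front* is a solution $\varphi:\Omega\to(0,1)$ of $F(\varphi)=0$ with limits $1$ and $0$ as $x_1\to-\infty$ and $x_1\to+\infty$. Its speed is $s=0$. All limits are uniform.

By (2.2), comparison with exponentials and interior estimates, fronts approach their limits exponentially, together with their derivatives. We will also use the following immediate consequence of (2.2).

**(T)** If $F(p)\ge0\ge F(q)$, then at a positive maximum of $p-q$ the values of $p$ and $q$ cannot both lie in $[-1,\delta_0]$, nor both in $[1-\delta_0,2]$.

### 2.1. Neural Network Model

The ansatz layer sends $(t,x)$ to $z=x_1-\sigma t$ and $y=x\bmod\mathbb Z^d$, where $\sigma=s^{nn}$. With the output layer of [3], the profile is
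$$U(z,y)=3S\big(N(z,\cos2\pi y_1,\sin2\pi y_1,\dots,\cos2\pi y_d,\sin2\pi y_d)\big)-1 .$$
Here $S$ is the sigmoid and $N$ is a fully connected tanh network of any size. Our lower bounds for the loss use only that $U$ is smooth with values in $[-1,2]$. For the upper bounds we use the following result.

**Theorem 2.2** (Li [8, Theorem 2.1]). *A function that is smooth near a compact subset of $\mathbb R^n$ can be approximated uniformly on that set, together with its derivatives up to order two, by tanh networks with one hidden layer.*

### 2.2. Loss functions

Put $D=e_1\partial_z+\nabla_y$, $u_-=1$ and $u_+=0$. The residual is
$$\mathcal R=-\sigma U_z-D\cdot(A(y)DU)-f(y,U).$$
For $a\ge1$, the four losses of [3] take the form
$$Loss_{GE}=\int_{-a}^a\!\int_{\mathbb T^d}\mathcal R^2\,dy\,dz,\qquad Loss_{Limit}=\sum_\pm\int_{\mathbb T^d}(U(\pm a,y)-u_\pm)^2dy,$$
$$Loss_{BC}=\sum_\pm\int_{\mathbb T^d}|\nabla_{z,y}U(\pm a,y)|^2dy,\qquad Loss_{Trans}=\Big(\int_{\mathbb T^d}U(0,y)\,dy-\frac12\Big)^2.$$
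Their sum is $Loss_{Total}$, and $I(\sigma)$ is its infimum over $a\ge1$ and all networks with speed $\sigma$.

Throughout, $L>0$ denotes an upper bound for $Loss_{Total}$. We fix an arbitrary $\bar s>0$ and assume $|\sigma|\le\bar s$. The positive constants $c,C$ may depend on the equation, the front and $\bar s$, but never on $a$ or the network. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and pairing of $L^2(\Omega)$.

The *reflection* $U\mapsto1-U(-z,-y)$ leads to another equation of the same class. It preserves the loss and reverses all speeds.

Fix a smooth $H:\mathbb R\to[0,1]$ equal to $1$ near $-\infty$ and $0$ near $+\infty$. Fix also a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and $0$ on $[1,\infty)$.

**Lemma 2.3.** *Let $\sigma\ne0$. Suppose that $0\le u\le1$, that $u(t+1/\sigma,x)=u(t,x-e_1)$, and that*
$$u-H(x_1)\in H^1_{loc}(\mathbb R;L^2(\Omega))\cap L^2_{loc}(\mathbb R;H^2(\Omega)).$$
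*Then for every $\epsilon>0$ and all sufficiently large $a$, some network with one hidden layer and speed $\sigma$ satisfies*
$$Loss_{Total}\le|\sigma|\int_0^{1/|\sigma|}\|u_t-F(u)\|^2dt+\epsilon .$$

*Proof.* Mollify $u$ in $(t,x)$, and then replace it by $H(z)+\chi(|z|/n)(u-H(z))$ with $n$ large. Both steps preserve the range and the shift relation, and they change the integral by arbitrarily little.

The result is $U(x_1-\sigma t,x)$ for a smooth $U$ on $\mathbb R\times\mathbb T^d$ that equals $u_\pm$ for large $\pm z$. A translation in $z$ makes $Loss_{Trans}$ vanish. For large $a$ both boundary losses vanish, and $Loss_{GE}$ equals the time average of $\|u_t-F(u)\|^2$. Now apply Theorem 2.2 to a smooth extension of $S^{-1}((U+1)/3)$ from the embedded copy of $[-a,a]\times\mathbb T^d$ in $\mathbb R^{1+2d}$. ∎

**Lemma 2.4.** *If $L\le1$, the same profile $U$ with speed $0$ has loss at most $C(L+|\sigma|)$.*

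*Proof.* Let $G(y,u)=\int_0^uf(y,\xi)d\xi$. Integration over $[-a,a]\times\mathbb T^d$ gives
$$\iint(\mathcal RU_z+\sigma U_z^2)=\Big[\int_{\mathbb T^d}\Big(\tfrac12ADU\cdot DU-(e_1\cdot ADU)U_z-G(y,U)\Big)dy\Big]_{-a}^a .$$
The right side is bounded by $C$ in absolute value. By Cauchy–Schwarz, $\sigma^2\iint U_z^2\le C(L+|\sigma|)$. The residual at speed $0$ is $\mathcal R+\sigma U_z$. ∎

### 2.3. Energy estimates

Let $\bar U=U$ for $|z|\le a$, and for $\pm z>a$ let
$$\bar U=u_\pm+\chi(|z|-a)\big(U(\pm a,y)-u_\pm\big).$$
Define $u^\eta(x)=\bar U(x_1-\eta,x)$ and $u(t)=u^{\sigma t}$. These are Lipschitz functions with values in $[-1,2]$, and $u^{\eta+1}=u^\eta(\cdot-e_1)$. Put
$$r^\eta=\sigma\partial_\eta u^\eta-F(u^\eta),\qquad B_\eta=\{x\in\Omega:a<|x_1-\eta|<a+1\}.$$

There are nonnegative $1$-periodic functions $\rho_0,\rho_1$ such that, for all $v\in H^1(\Omega)$,
$$|\langle r^\eta,v\rangle|\le\rho_0(\eta)\|v\|+\rho_1(\eta)\|v\|_{H^1(B_\eta)},\qquad\int_0^1\rho_0^2\le L,\quad\int_0^1\rho_1^2\le CL. \tag{2.3}$$
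Indeed, integration by parts on $\{|x_1-\eta|<a\}$ splits $\langle r^\eta,v\rangle$ into three terms.

- The interior term is $\int\mathcal R(x_1-\eta,x)v\,dx$. It gives $\rho_0$, with $\int_0^1\rho_0^2=Loss_{GE}$.
- The flux terms on $x_1=\eta\pm a$ are controlled by the trace inequality and $Loss_{BC}$.
- The remaining term is $\int_{B_\eta}\big((\sigma\partial_\eta u^\eta-f(x,u^\eta))v+A\nabla u^\eta\cdot\nabla v\big)$. Its coefficients are bounded by $C(|U(\pm a,x)-u_\pm|+|\nabla_yU(\pm a,x)|)$.

Write $\rho=\rho_0+\rho_1$. Summing over time periods, whose length is at least $1/\bar s$, we get for $\sigma\neq0$
$$\int_{-\infty}^te^{-c(t-t')}\rho(\sigma t')^2dt'\le CL/|\sigma|. \tag{2.4}$$

Let $\Phi(t,x)$ be a comparison function with values in $[-1,2]$, and set
$$v=(u-\Phi)_+,\qquad Y=\|v\|,\qquad Q_\Phi(v)=\int_\Omega\big(A\nabla v\cdot\nabla v-f_u(x,\Phi)v^2\big).$$
In every use below, $\Phi$ is smooth in $x$ and $C^1$ in $t$, and $v\in H^1(\Omega)$. Testing the equation for $u-\Phi$ with $v$ gives
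$$\tfrac12(Y^2)'+Q_\Phi(v)+\langle\Phi_t-F(\Phi),v\rangle\le C\int v^3+\langle r,v\rangle. \tag{2.5}$$
If $\Phi$ does not depend on time, we may write $\sigma\partial_\eta$ for the time derivative. In that form (2.5) holds for $\sigma=0$ as well.

By the Hölder and Sobolev inequalities,
$$\int_Gv^2\le C|G|^{1/(d+1)}\|v\|_{H^1}^2\qquad\text{for measurable }G\subset\Omega. \tag{2.6}$$
Since $0\le v\le3$, for every $\lambda>0$ we have
$$\int v^3\le\big(\lambda+C|\{v>\lambda\}|^{1/(d+1)}\big)\|v\|_{H^1}^2. \tag{2.7}$$
In particular, $\int v^3=o(\|v\|_{H^1}^2)$ as $Y\to0$.

Finally, take $\Phi\equiv1$. Here (2.2) gives $f(x,1+v)v\le-\gamma v^2$, so the same test yields, with no smallness assumption,
$$\sigma\partial_\eta(Y^2)+cY^2\le C\rho^2. \tag{2.8}$$
This $Y$ is periodic in $\eta$. Hence
$$\int_0^1\|(u^\eta-1)_+\|^2d\eta\le CL,\qquad\sup_\eta\|(u^\eta-1)_+\|^2\le CL/|\sigma|\quad(\sigma\ne0). \tag{2.9}$$

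## 3. Applications to stationary fronts

### 3.1. Stability

Let $\varphi$ be a stationary front, and write $\varphi_j=\varphi(\cdot-je_1)$ and $Q=Q_\varphi$. Since $\|(u^{\eta-j}-\varphi)_+\|=\|(u^\eta-\varphi_j)_+\|$, we have
$$\lim_{j\to\infty}\|(u^{\eta-j}-\varphi)_+\|=\|(u^\eta-1)_+\|,\qquad\lim_{\eta\to\infty}\|(u^\eta-\varphi)_+\|=\infty. \tag{3.1}$$
The first limit is uniform for $\eta\in[0,1]$. By (2.2), for $R$ large,
$$Q(v)\ge c\|v\|_{H^1}^2-C\int_{|x_1|\le R}v^2. \tag{3.2}$$

**Lemma 3.1.** *Every stationary front satisfies $\varphi<\varphi_m$ for all large $m$. If a stationary front exists, then one exists with $Q\ge0$.*

*Proof.* Choose $R$ so that $\varphi>1-\delta_0$ for $x_1\le-R$ and $\varphi<\delta_0$ for $x_1\ge R$. For large $m$ we have $\varphi_m>\varphi$ on $|x_1|\le R$, and $\varphi_m>1-\delta_0$ on $x_1\le R$. Then (T) and the strong maximum principle give $\varphi<\varphi_m$.

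Let $\pi(x,u)$ be the point of $[\varphi(x),\varphi_m(x)]$ nearest to $u$, and put $\tilde f(x,u)=f(x,\pi)-(u-\pi)$. On $H^1(\Omega)$ consider
$$J(w)=\int_\Omega\Big(\tfrac12A\nabla w\cdot\nabla w-\int_0^w\big(\tilde f(x,\varphi+\xi)-f(x,\varphi)\big)d\xi\Big)dx .$$
The potential term is at least $w^2/4-C(\varphi_m-\varphi)^2$, so $J$ has a minimizer $w$. Testing its equation with $w_-$ and $(\varphi+w-\varphi_m)_+$ shows that $\varphi\le\varphi+w\le\varphi_m$. Thus $\varphi+w$ is a stationary front.

By the strong maximum principle, either $w>0$ or $w\equiv0$. For a test function $v\ge0$, the functions $\varphi+w+\epsilon v$ therefore stay between $\varphi$ and $\varphi_m$ for small $\epsilon$ of one sign. Minimality gives $Q_{\varphi+w}(v)\ge0$. The form is unchanged when $v$ is replaced by $|v|$, so it is nonnegative on $H^1$. ∎

From now on, $Q\ge0$. The spectrum of $-F'(\varphi)$ below $\gamma$ is discrete, so there are two cases.

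**Definition 3.2.** The front is *strictly stable* if $Q(v)\ge c\|v\|_{H^1}^2$. Otherwise it is *marginal*. In the marginal case the kernel of $F'(\varphi)$ is spanned by a function $\psi>0$ with $\|\psi\|=1$, and for some $c_0>0$,
$$Q(v)\ge c_0\|v^\perp\|_{H^1}^2,\qquad v^\perp=v-\langle v,\psi\rangle\psi. \tag{3.3}$$
We then set
$$b=\frac12\int_\Omega f_{uu}(x,\varphi)\psi^3dx .$$
A marginal front is a *threshold front* if $b>0$, $\varphi<\varphi_1$, and no other stationary solution on $\Omega$ lies between $\varphi$ and $\varphi_1$.

**Lemma 3.3.** *Let $\varphi$ be marginal and $\beta\ne b$. There is a smooth, exponentially decaying $\psi_2\in H^2(\Omega)$ such that, for*
$$\Phi(\theta)=\varphi+\theta\psi+\theta^2\psi_2$$
*and all small $\theta\neq0$, the function $\beta\theta^2\partial_\theta\Phi-F(\Phi)$ has the sign of $\beta-b$ everywhere.*

*Proof.* Let $\zeta$ be the multiple of $\operatorname{sech}(\nu x_1)$ with $\langle\zeta,\psi\rangle=1$. Take $\nu$ so small that $F'(\varphi)\zeta\le-\gamma\zeta/2$ for large $|x_1|$. The equation
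$$F'(\varphi)\psi_2=\beta\psi-(\beta-b)\zeta-\tfrac12f_{uu}(x,\varphi)\psi^2$$
is solvable, because its right side is orthogonal to $\psi$. The maximum principle for large $|x_1|$ gives $\psi\le C\zeta$, and then $|\psi_2|\le C\zeta$. By Taylor's formula, uniformly in $x$,
$$\beta\theta^2\partial_\theta\Phi-F(\Phi)=(\beta-b+O(\theta))\,\theta^2\zeta .\qquad∎$$

### 3.2. Theoretical Results

We first show that the loss can be made small.

**Theorem 3.4.** *If a stationary front exists, then $I(\sigma)\le C|\sigma|$.*

*Proof.* Let $\sigma>0$. Interpolate linearly from $\varphi$ to $\varphi_1$ during the time $1/\bar s$, wait until time $1/\sigma$, and continue by the shift relation. The squared residual has integral at most $C$ over a period, so Lemma 2.3 gives the bound. Negative speeds follow by reflection. Letting $\sigma\to0$ in Lemma 2.4 gives $I(0)=0$. ∎

In the strictly stable case, the loss controls the speed very well, but it forces a steep profile.

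**Theorem 3.5.** *Suppose that a strictly stable stationary front exists. Then $|\sigma|\le CL$. Moreover, if $L$ is small enough, there are $y\in\mathbb T^d$ and $z_1,z_2\in[-a,a]$ with*
$$|z_1-z_2|\le CL,\qquad|U(z_1,y)-U(z_2,y)|\ge c .$$

*Proof.* By reflection, assume $\sigma\ge0$. Put $v^\eta=(u^\eta-\varphi)_+$, $Y=\|v^\eta\|$ and $Z=\|(v^\eta-\delta)_+\|$. If $Z\le\delta^2$, then $|\{v^\eta>2\delta\}|\le\delta^2$. Fix $\delta$ small. By (2.5), (2.7) and strict stability, $Y$ satisfies (2.8) whenever $Z\le\delta^2$. This includes the case $Y\le\delta^2$.

Suppose that $\sigma>0$ and $L/\sigma$ is small. By (2.9) and (3.1), there is a first time at which $Y=\delta^2$. Integrating (2.8) up to that time and using (2.4) gives $\delta^4\le CL/\sigma$. This proves the first claim.

For the second claim, (2.9) and (3.1) provide $\eta_*$ with $Y(\eta_*)^2\le CL<\delta^4$. Since $Z\to\infty$ as $\eta\to\infty$, there is a first $\eta_1>\eta_*$ with $Z(\eta_1)=\delta^2$. On $[\eta_*,\eta_1]$, inequality (2.8) gives
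$$Y(\eta)^2\le CL+C\int_0^\infty e^{-ct}\rho(\eta-\sigma t)^2dt,$$
also when $\sigma=0$. The right side has integral at most $CL$ over any unit interval.

Let $C_1$ be a large constant and assume $C_1L\le1$. Then $Y(\eta_0)<\delta^2$ for some $\eta_0\in[\eta_1-C_1L,\eta_1]$. Indeed, if this interval contains $\eta_*$, we take $\eta_0=\eta_*$, and otherwise we average over it.

If $u^{\eta_1}-u^{\eta_0}\le\delta$ everywhere, then $Z(\eta_1)\le Y(\eta_0)$, which is false. Hence, for some $y$, the function $\bar U(\cdot,y)$ changes by more than $\delta$ on an interval of length at most $C_1L$. Outside $[-a,a]$ we have $|\bar U_z|\le C$. For small $L$, a change of at least $\delta/2$ therefore occurs inside $[-a,a]$. ∎

**Remark 3.6.** In the strictly stable case we thus have $\sup|U_z|\ge c/L$, and the networks of Theorem 3.4 attain this order. A network with $\ell$ hidden layers of width $h$ and weights bounded by $B$ has $|U_z|\le B^{\ell+1}h^\ell$. It therefore needs
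$$B^{\ell+1}h^\ell\ge c/L .$$
Moreover, as $L\to0$, the networks cannot approach a uniformly continuous profile uniformly on $[-a,a]$.

We turn to marginal fronts. Put
$$K=\int_{\mathbb R}\frac{dx}{\sqrt{1+x^4}}=\frac{\Gamma(1/4)^2}{2\sqrt\pi}.$$
For $\beta,E>0$, scaling and an integration by parts give
$$\int_{\mathbb R}\frac{dX}{\sqrt{\beta^2X^4+E}}=\frac{K}{\beta^{1/2}E^{1/4}},\qquad\int_{\mathbb R}\big(\sqrt{\beta^2X^4+E}-\beta X^2\big)dX=\frac{2KE^{3/4}}{3\beta^{1/2}}. \tag{3.4}$$

The next proposition bounds the cost of advancing by $m$ cells in time $\tau$.

**Proposition 3.7.** *Let $\varphi$ be marginal with $\varphi<\varphi_{m_0}$, and let $\beta>\max(b,0)$. Consider a sequence of networks with speeds $\sigma>0$, together with positive multiples $m$ of $m_0$. Suppose that $\tau=m/\sigma\to\infty$ and $\tau L\to0$. Then $\liminf\tau^4L>0$. If $m=m_0=1$ along the sequence, then*
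$$\liminf\tau^4L\ge\frac{K^4}{3\beta^2}.$$

*Proof.* Let $\Phi(\theta)$ be given by Lemma 3.3. Fix $\epsilon\in(0,\frac14)$ and $\kappa\in(0,c_0/4)$, and then fix $\delta>0$ small in terms of them. The constants $C$ do not depend on these three numbers. We discard finitely many terms of the sequence when needed. Note that $L/\sigma\le\tau L\to0$.

*Step 1: the time interval.* By (2.9) and (3.1), there is a first time $t_1$ with $\|(u(t_1)-\varphi)_+\|=\delta$. Put $t_0=t_1-\tau$. The shift relation gives $\|(u(t_0)-\varphi_{-m})_+\|=\delta$.

We have $\varphi_{-m}\le\varphi_{-m_0}<\varphi$. As $\delta\to0$, the function $\delta^{-1}(\varphi_{-m_0}-\Phi(-20\delta))_+$ tends to zero pointwise and is bounded by $20\psi+|\psi_2|$. By dominated convergence, for our small $\delta$,
$$\|(u(t_0)-\Phi(-20\delta))_+\|\le2\delta .$$

*Step 2: a moving barrier.* Define $\theta(t)$ by
$$\theta'=\beta\theta^2+\kappa Y,\qquad\theta(t_0)=-20\delta,\qquad Y=\|v\|,\quad v=(u(t)-\Phi(\theta))_+ .$$
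The right side is continuous in $t$ and locally Lipschitz in $\theta$. Let $t_2$ be the first time at which $t=t_1$, $\theta=\delta/2$ or $Y=3\delta$. Set
$$\mu=\sup_{t_0\le t\le t_1}\|\psi\|_{H^1(B_{\sigma t})}\le\|\psi\|_{H^1}.$$

On $[t_0,t_2]$ we have $|\theta|\le20\delta$, and Lemma 3.3 gives $\Phi_t-F(\Phi)\ge\kappa Y(\psi+2\theta\psi_2)$. By (2.3), (2.5) and (2.7),
$$\tfrac12(Y^2)'+Q(v)+\kappa Y\langle\psi,v\rangle\le o_\delta(1)\|v\|_{H^1}^2+(\rho_0+\mu\rho_1)Y+\rho_1\|v^\perp\|_{H^1},$$
where $o_\delta(1)\to0$ as $\delta\to0$. Since $0\le\langle\psi,v\rangle\le Y$, (3.3) yields
$$Q(v)+\kappa Y\langle\psi,v\rangle\ge\kappa Y^2+\tfrac34c_0\|v^\perp\|_{H^1}^2 .$$
Also $\|v\|_{H^1}^2\le C(Y^2+\|v^\perp\|_{H^1}^2)$. For small $\delta$ we conclude that
$$\tfrac12(Y^2)'+(1-\epsilon)\kappa Y^2\le(\rho_0+\mu\rho_1)Y+C\rho_1^2 .$$

Put $k=\kappa Y$, $\kappa'=(1-2\epsilon)\kappa/2$ and $P^2=(\rho_0+\mu\rho_1)^2+2C\kappa\rho_1^2$. Young's inequality gives $(k^2)'+2\kappa'k^2\le\kappa P^2$. Hence $k\le k_0+k_1$, where
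$$k_0=2\kappa\delta e^{-\kappa'(t-t_0)},\qquad k_1=\Big(\kappa\int_{t_0}^te^{-2\kappa'(t-t')}P^2dt'\Big)^{1/2}.$$
The interval $[t_0,t_1]$ consists of $m$ time periods, so (2.3) gives
$$\sup k_1^2\le C\tau L\to0,\qquad\int_{t_0}^{t_2}k_1^2dt\le\frac{(1+C\mu)^2+C\kappa}{1-2\epsilon}\,\tau L. \tag{3.5}$$

In particular, $Y\le2\delta+o(1)<3\delta$. If $\theta(t_2)<\delta/2$, then $t_2=t_1$, and $Y(t_1)=o(1)$ because $\tau\to\infty$. This would give
$$\delta\le Y(t_1)+\|(\Phi(\theta(t_1))-\varphi)_+\|\le o(1)+\delta/2+C\delta^2,$$
which is impossible. Therefore $\theta(t_2)=\delta/2$.

*Step 3: the particle problem.* Let $X=\theta+2k_0/\kappa'$. Since $\kappa'\ge\kappa/4$, we have
$$X(t_0)\le-4\delta,\qquad X(t_2)\ge\delta/2,\qquad\theta^2-X^2\le320\,\delta k_0/\kappa .$$
We may assume $320\beta\delta\le\kappa$. Then $X'=\beta\theta^2+k-2k_0\le\beta X^2+k_1$.

Set $E=K^4/(\beta^2\tau^4)$ and $p(X)=\sqrt{\beta^2X^4+E}-\beta X^2$. Since $p>0$ and $p^2+2\beta X^2p=E$,
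$$k_1^2\ge2pk_1-p^2\ge2p(X)X'-E .$$
By (3.4), $\int_{\mathbb R}p=\frac23E\tau$. The part with $|X|>\delta/2$ is $O(E/\delta)$, because $p\le E/(2\beta X^2)$. Thus
$$\int_{t_0}^{t_2}k_1^2dt\ge2\int_{-\delta/2}^{\delta/2}p\,dX-E\tau=\big(\tfrac13-o(1)\big)E\tau .$$
Together with (3.5), this gives
$$\liminf\tau^4L\ge\frac{1-2\epsilon}{(1+C\limsup\mu)^2+C\kappa}\cdot\frac{K^4}{3\beta^2}. \tag{3.6}$$
This proves the first claim.

*Step 4: the ends of the truncated domain.* Let $m=1$, so that $\sigma\to0$. We show that $\mu\to0$. Otherwise, along a subsequence, one of the two numbers $\sigma t_1\pm a$ stays bounded.

The functions $u(t_1+\cdot)$ are bounded. Their residuals tend to zero in $L^2_{loc}(\mathbb R;H^{-1})$, since $L/\sigma\to0$. By local energy estimates and the Aubin–Lions lemma, a subsequence converges in $L^2_{loc}$ to a solution $u_\infty$ of (2.1) defined for all times. Comparison with $1+e^{-\gamma(t-t')}$ and $-e^{-\gamma(t-t')}$, with $t'\to-\infty$, gives $0\le u_\infty\le1$.

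Because one end stays bounded, $u_\infty$ equals $0$ or $1$ on a half-cylinder for all times. By the strong maximum principle, it is constant. The bound $\|(u-\varphi)_+\|\le\delta$ for $t\le t_1$ excludes $u_\infty\equiv1$. If $u_\infty\equiv0$, apply (2.5) with $\Phi=\varphi$ on $(-\infty,t_1]$. Using (3.2), (2.7) and (2.4), we get
$$\delta^2\le C\int_{-\infty}^{t_1}e^{-c(t_1-t)}\int_{|x_1|\le R}(u-\varphi)_+^2\,dx\,dt+CL/\sigma\longrightarrow0,$$
a contradiction.

Hence $\mu\to0$. Letting $\epsilon,\kappa\to0$ in (3.6) finishes the proof. ∎

**Theorem 3.8.** *If a stationary front exists, then every network satisfies $|\sigma|\le CL^{1/4}$.*

*Proof.* By Lemma 3.1, Theorem 3.5 and the bound $|\sigma|\le\bar s$, we may assume that $\varphi$ is marginal and $\varphi<\varphi_{m_0}$. If the claim fails, then after a reflection there is a sequence with $\sigma>0$ and $L/\sigma^4\to0$.

Let $m$ be the least positive multiple of $m_0$ with $\tau=m/\sigma\ge L^{-1/8}$. Then $\tau\to\infty$ and $\tau\le L^{-1/8}+m_0/\sigma$. It follows that $\tau^4L\to0$, which contradicts Proposition 3.7. ∎

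At a threshold front, this bound is attained.

**Theorem 3.9.** *If $\varphi$ is a threshold front, then*
$$\lim_{\sigma\downarrow0}\frac{I(\sigma)}{\sigma^4}=\frac{K^4}{3b^2}=\frac{\Gamma(1/4)^8}{48\pi^2b^2}.$$

*Proof.* For the lower bound it suffices to consider sequences with $\sigma\downarrow0$ and $L=O(\sigma^4)$. Apply Proposition 3.7 with $m=1$ and let $\beta\downarrow b$. It remains to construct matching networks.

*Step 1: an orbit from $\varphi$ to $\varphi_1$.* Use Lemma 3.3 with $\beta=0$. For small $\theta>0$, the function $\Phi(\theta)$ is a stationary subsolution that exceeds $\varphi$ at $x=0$. For $\theta$ small it lies below $\varphi_1$ on a given compact set, and hence everywhere by (T). The solution of (2.1) starting from $\max(\varphi,\Phi(\theta))$ increases to a stationary solution. By Definition 3.2, this limit is $\varphi_1$.

Shift time so that the value at $(t,x)=(0,0)$ is $\frac12(\varphi(0)+\varphi_1(0))$. As $\theta\to0$, the initial time tends to $-\infty$, and a subsequence converges to a nondecreasing solution $h$ defined for all times. Its limits at $t=-\infty$ and $t=+\infty$ are stationary, so they are $\varphi$ and $\varphi_1$.

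The strong maximum principle gives $h_t>0$. Since $\varphi_1-\varphi$ decays exponentially, both limits are uniform. For the same reason, interior estimates bound $h_t$ in $L^2$ and $h-\varphi$ in $H^2$, uniformly in time.

*Step 2: the ends of the orbit.* We treat $t\to-\infty$ and $t\to+\infty$ together. In the second case, translate by $e_1$ so that the limit is again $\varphi$. Both $w=|h-\varphi|$ and $w=h_t$ are positive, are bounded in $L^2$, and solve an equation
$$w_t=F'(\varphi)w+V(t,x)w,\qquad\|V(t)\|_\infty\to0 .$$
Put $n=\langle w,\psi\rangle$ and $W=\|w^\perp\|/n$. When $\|V\|_\infty\le\epsilon<c_0/3$, positivity gives $|n'|\le\epsilon n$. Then (3.3) gives
$$W'\le-(c_0-2\epsilon)W+\epsilon .$$
Thus $\limsup W\le\epsilon/(c_0-2\epsilon)$ as $t\to+\infty$. The same bound holds as $t\to-\infty$: there $W\le C_\epsilon e^{\epsilon|t|}$, so we can integrate the inequality from $-\infty$. Hence $w/n\to\psi$ in $L^2$.

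Let $X=\langle h-\varphi,\psi\rangle$. Since $\psi$ is bounded, it follows that
$$\|h_t\|\sim X'=\big\langle f(\cdot,h)-f(\cdot,\varphi)-f_u(\cdot,\varphi)(h-\varphi),\psi\big\rangle\sim bX^2 .$$
The orbit therefore has finite length $\ell$ in $L^2$, and the arclength from either end is asymptotic to $|X|$.

Parametrize the orbit by arclength as $\mathcal C(\xi)$, $0\le\xi\le\ell$. Then $F(\mathcal C)=g(\xi)\mathcal C'$, where $g$ is continuous and is positive on $(0,\ell)$. Moreover,
$$g(\xi)\sim b\xi^2\quad\text{as }\xi\to0,\qquad g(\xi)\sim b(\ell-\xi)^2\quad\text{as }\xi\to\ell .$$

*Step 3: a faster traversal.* For $E>0$, let $u(t)=\mathcal C(\xi(t))$ with $\xi'=\sqrt{g(\xi)^2+E}$ and $\xi(0)=0$. This path reaches $\varphi_1$ at time
$$T=\int_0^\ell\frac{d\xi}{\sqrt{g^2+E}} .$$
Its residual has norm $p=\sqrt{g^2+E}-g$, and $p^2=2p\xi'-E$. Therefore
$$\int_0^T\|u_t-F(u)\|^2dt=2\int_0^\ell p\,d\xi-ET .$$

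Let $E\to0$. A compact part of $(0,\ell)$ contributes $O(1)$ to $T$ and $O(E)$ to $\int p$. Both integrands are monotone in $g$, so the behavior of $g$ at the two ends and (3.4) give
$$T\sim Kb^{-1/2}E^{-1/4},\qquad\int_0^\ell p\,d\xi\sim\tfrac23ET .$$
By continuity, every small $\sigma>0$ equals $1/T$ for some small $E$. Continue $u$ by the shift relation and apply Lemma 2.3. This gives
$$I(\sigma)\le(1+o(1))\frac E3=(1+o(1))\frac{K^4\sigma^4}{3b^2}.\qquad∎$$

## 4. Applications to moving fronts

To obtain a bound for every front, we must also treat $s\ne0$.

**Theorem 4.1.** *If a moving front with speed $s$ exists, then*
$$c(\sigma-s)^2\le I(\sigma)\le C(\sigma-s)^2 .$$

*Proof.* For $\sigma\ne0$, the upper bound follows from Lemma 2.3 applied to $U_*(x_1-\sigma t,x)$, whose residual is $(s-\sigma)\partial_zU_*$. For $\sigma=0$ it only says that $I(0)$ is finite.

For the lower bound we may assume that $L$ is small. Take
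$$\Phi=U_*(x_1-\theta(t),x),\qquad\theta'=s+MY,\qquad Y=\|v\|,\quad v=(u-\Phi)_+ .$$
Then $\Phi_t-F(\Phi)=MY|\partial_zU_*|$. Let $G=\{|x_1-\theta|\le R\}$ with $R$ large. We have $|\partial_zU_*|\ge c$ on $G$, and by (2.2),
$$Q_\Phi(v)\ge c\|v\|_{H^1}^2-C\int_Gv^2 .$$
Since $|\{v>\lambda Y\}|\le\lambda^{-2}$, (2.6) gives
$$\int_Gv^2\le\lambda Y\int_Gv+C\lambda^{-2/(d+1)}\|v\|_{H^1}^2 .$$
Choose $\lambda$ large and then $M$ large. By (2.5) and (2.7), there is $\delta>0$ such that
$$(Y^2)'+cY^2\le C\rho^2\qquad\text{whenever }Y\le\delta. \tag{4.1}$$

Suppose first that $L\le\delta_1|\sigma|$, where $\delta_1$ is a small constant. By (2.9), we can choose $\theta(0)$ so large that $Y(0)^2\le C\delta_1$. Then (2.4) and (4.1) keep $Y<\delta$ for all $t\ge0$. Averaging (4.1) in time gives $\limsup_{t\to\infty}\theta(t)/t\le s+C\sqrt L$.

Now $u=1$ for $x_1\le\sigma t-a-1$, while $\Phi\le\delta_0$ for $x_1\ge\theta+R$. Since $Y$ is bounded, $\sigma t-\theta(t)$ is bounded above. Hence $\sigma\le s+C\sqrt L$. Reflection gives $|\sigma-s|\le C\sqrt L$.

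Suppose instead that $|\sigma|<L/\delta_1$. By Lemma 2.4, the same profile has loss at most $CL$ at speed $0$. For that speed, choose $\eta$ with $\rho(\eta)^2\le CL$. By (2.8), $\|(u^\eta-1)_+\|^2\le CL$. The preceding argument now applies to the time-independent function $u^\eta$, with the constant $\rho(\eta)$ in (4.1). It gives $|s|\le C\sqrt L$, which is false for small $L$. ∎

Combining Theorems 3.8 and 4.1 gives the general estimate.

**Corollary 4.2.** *Suppose that (2.1)–(2.2) has a moving or stationary front with speed $s$. Then, for every $a\ge1$ and every network with $|s^{nn}|\le\bar s$,*
$$|s^{nn}-s|\le C\,Loss_{Total}^{1/4}.$$

## 5. Applications to the Allen–Cahn model in a periodic medium

We take the Allen–Cahn model of [3, Section 4] with zero relaxation time and let its middle zero oscillate:
$$u_t=u_{xx}+u(1-u)(u-\alpha(x)),\qquad\alpha(x)=\tfrac12-\varepsilon(\mu+\cos2\pi x). \tag{5.1}$$
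Condition (2.2) holds for $|\mu|\le2$ and small $\varepsilon$. For $\varepsilon=0$, the stationary fronts are the translates of $p(x)=S(-x/\sqrt2)$. Put
$$q=-p'=\frac{p(1-p)}{\sqrt2},\qquad\mu_0=\frac{\int q^2\cos2\pi x\,dx}{\int q^2dx}.$$
The function $q^2$ is a multiple of $\operatorname{sech}^4(x/\sqrt8)$. Its Fourier transform is a convolution of positive functions, so $0<\mu_0<1$.

**Theorem 5.1.** *(i) For every sufficiently small $\varepsilon>0$ there is a value $\mu=\mu_\varepsilon$ for which (5.1) has a threshold front. Moreover, $\mu_\varepsilon\to\mu_0$ as $\varepsilon\to0$.*

*(ii) For fixed $|\mu|<\mu_0$ and sufficiently small $\varepsilon>0$, (5.1) has a strictly stable stationary front.*

*Proof.* We use a Lyapunov–Schmidt reduction, as is customary for weakly heterogeneous media (compare [6, 11]). For $\varepsilon=0$, the top of the spectrum of $F'(p)$ is the simple isolated eigenvalue $0$, with eigenfunction $q$.

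Seek $P(\theta)=(p+w)(\cdot-\theta)$ with $w\perp q$, and a number $g$, such that
$$F(P(\theta))=g\,q(\cdot-\theta). \tag{5.2}$$
In the variable $x-\theta$, the implicit function theorem applies in $H^k(\mathbb R)$ for each $k\ge2$. It gives a locally unique solution $(w,g)=O(\varepsilon)$, smooth in $(\theta,\mu,\varepsilon)$ and $1$-periodic in $\theta$. Write $g=\varepsilon\tilde g$. Pairing the terms of order $\varepsilon$ with $q$ gives
$$\tilde g(\theta,\mu,0)=\sqrt2\,(\mu+\mu_0\cos2\pi\theta).$$

At a zero $\theta_*$ of $g$, the function $\varphi=P(\theta_*)$ solves $F(\varphi)=0$. It takes values in $(0,1)$ by the maximum principle. For small $\varepsilon$, the top eigenvalue $\lambda$ of $F'(\varphi)$ is simple, and its normalized eigenfunction $\psi$ is close to $q(\cdot-\theta_*)/\|q\|$. Also $\partial_\theta P=q(\cdot-\theta_*)+O(\varepsilon)$ in $L^2$. Differentiating (5.2) gives
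$$F'(\varphi)\partial_\theta P=g'(\theta_*)\,q(\cdot-\theta_*).$$
Pairing with $\psi$ shows that $\lambda$ has the sign of $g'(\theta_*)$. If $|\mu|<\mu_0$ and $\varepsilon$ is small, then $g$ has a zero with $g'<0$. This proves (ii).

For (i), solve $\tilde g=\partial_\theta\tilde g=0$ near $(\theta,\mu)=(\frac12,\mu_0)$ by the implicit function theorem. We obtain $(\theta_\varepsilon,\mu_\varepsilon)$ such that $g$ vanishes exactly on $\theta_\varepsilon+\mathbb Z$ and $g''(\theta_\varepsilon)>0$. The front $\varphi=P(\theta_\varepsilon)$ is marginal, with $\psi=\partial_\theta P/\|\partial_\theta P\|$. Differentiating (5.2) twice and pairing with $\psi$ gives
$$2b\,\|\partial_\theta P\|^2=g''(\theta_\varepsilon)\langle q(\cdot-\theta_\varepsilon),\psi\rangle>0 .$$

As $\varepsilon\to0$, the fronts $\varphi$ and $\varphi_1$ differ from $p(\cdot-\frac12)$ and $p(\cdot-\frac32)$ by $o(1)$ in $H^2$. So $\varphi<\varphi_1$ on a large compact set. By (T) and the strong maximum principle, this holds everywhere.

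Finally, suppose that a third stationary solution $\tilde\varphi$ lies between them along a sequence $\varepsilon\to0$. By elliptic estimates, a subsequence converges locally to a stationary front of the homogeneous equation, that is, to a translate of $p$. The bounds $\varphi\le\tilde\varphi\le\varphi_1$ make the difference tend to zero in $L^2$, and the equation then gives convergence in $H^2$.

We can therefore write $\tilde\varphi=(p+w)(\cdot-\theta)$ with $w\perp q$ small. Local uniqueness in (5.2) gives $\tilde\varphi=P(\theta)$ and $g(\theta)=0$, so $\tilde\varphi=\varphi_j$ for an integer $j$. The $\varphi_j$ are strictly ordered, so $j\in\{0,1\}$. This is a contradiction. ∎

**Corollary 5.2.** *In every dimension $d\ge1$, the exponent $1/4$ in Corollary 4.2 cannot be increased.*

*Proof.* Take (5.1) with $\mu=\mu_\varepsilon$, whose front has speed $s=0$. By Theorem 3.9, there are networks with speeds $\sigma\downarrow0$ and loss $O(\sigma^4)$. For $d>1$, use the Laplacian and the coefficient $\alpha(x_1)$. Networks that ignore the other coordinates have the same loss. ∎

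## 6. Conclusion and future work

For bistable fronts in rational directions of a periodic medium, the speed convergence proved in [3] has a counterpart that is uniform in the truncation length. Its best general rate is $Loss^{1/4}$. At a threshold front, guaranteeing one more digit of the speed asymptotically requires four more digits in the loss. At a strictly stable pinned front, the speed error is linear in the loss, but the network must become steep at the rate $1/Loss$.

Our results describe what the exact loss can guarantee. They do not say which networks an optimizer finds, and they do not account for sampling error.

Two extensions remain open. In irrational directions the cross-section is not compact, and the spectral gap (3.3) may fail. With advection, the variational structure used in Lemmas 2.4 and 3.1 is lost. We do not know whether a uniform fourth-root bound holds in either case.
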